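# Universal Non-Identifiability of Confounded Causal Representations from One Intervention per Node

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the nonparametric identifiability results of von Kügelgen et al. (2023) can be improved. They identify latent causal variables from two perfect interventions per node, show that one generically suffices for two variables, and conjecture that one suffices in general. Their model excludes hidden confounders. We prove that once confounders are allowed, one intervention per node fails for *every* smooth ground truth in their model, so no genericity condition can help. A single confounder already yields a continuum of exact solutions arbitrarily close to the truth. With $n$ variables and $n-1$ confounders the failure is total. For every assignment of intervention targets and every DAG on $n-1$ of the variables, a faithful model with diffeomorphic mixing reproduces all environments exactly. Paired interventions, in contrast, still identify the variables. Our main tool determines, up to boundary cases, which families of distributions can appear on $n-1$ coordinates of a diffeomorphic representation. The only obstructions are Blackwell's order and a condition at infinity.

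## 1 Introduction

Causal representation learning (CRL) aims to recover causally related latent variables from nonlinear mixtures of them. One distribution cannot determine these variables, so the theory uses several environments, each produced by an intervention. Experiments are costly, which makes the number of interventions a central concern.

**Identifiability.** For nonparametric mechanisms and mixing, von Kügelgen et al. [1] prove two results. Their *bivariate theorem* [1, Thm. 3.2] uses an observational environment, one perfect intervention on each of two nodes, and a genericity condition. Their *paired theorem* [1, Thm. 3.4] covers any number $n$ of nodes with two interventions on each.

**What does the second intervention buy?** The discussion in [1, §7] proposes two improvements: dropping the second intervention, and allowing hidden confounders among the latent variables. We show that these improvements are incompatible. With confounders, one intervention per node does not determine the variables or any part of their causal order.

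**Problem Setting.** We keep the shared diffeomorphic mixing, the acyclic latent model, and the perfect single-node interventions of [1]. The only structural change is that an exogenous variable may enter more than one equation (§2).

**Contributions.** We first construct, around every ground truth, a curve of spurious solutions with one confounder (Thm. 3.2). Our main result then shows that the same data admit solutions with arbitrary targets and an arbitrary DAG on all but one node (Thm. 3.3). It rests on a nearly sharp description of the attainable marginals of a representation (Thm. 3.4). This description also shows that underestimating $n$ by one produces arbitrary causal graphs, however many interventions are available (Cor. 3.5).

**Related Work on Multi-Environment CRL.** Varıcı et al. [2] remove the need to know which environments form a pair. One intervention per node suffices for linear Gaussian latents [3] or a known graph [4], and Ng et al. [5] treat more general environments. These results assume no confounding. Li et al. [6] allow it and give sufficient criteria for disentanglement given a causal diagram.

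Known counterexamples omit an intervention [7], use interventions that are locally uninformative [4], or use imperfect ones [3, 8]. To our knowledge, none keeps a perfect intervention on every node and applies to every ground truth. Closest in spirit, Sutter et al. [9] show that unrestricted alignment maps trivialise causal abstraction. We borrow two standard devices: shared noise, as in the counterexample of [10] for observed variables, and conditional distribution functions, as in [11].

**Related Work on Simultaneous Transport.** Blackwell [12] characterises when one Markov kernel maps a family of distributions to another. Replacing the kernel by a *measurable* map goes back to [13]; see [14, Prop. 1], [15], and [16]. The last of these also allocates mass by barycentric coordinates, as one of our steps does. Measurable maps do not settle our question, because the positive results of [1] depend on the encoder being a diffeomorphism. We obtain exact transport by a block of coordinates of a diffeomorphism, using the cube permutations of [17, 18] as a building block.

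## 2 Causal Representation Learning with Hidden Confounders

**Notation.** Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $Z_{<n}=(Z_1,\dots,Z_{n-1})$. Smooth means $C^\infty$. We write $|A|$ for the volume of a set, or its length if it lies on a line.

### 2.1 Data Generating Process

**Definition 2.1 (Latent SCM).** A structural causal model (SCM) consists of mutually independent exogenous variables and acyclic equations $V_i:=f_i(V_{\mathrm{pa}(i)},U_{S_i})$, $i\in[n]$. Its graph has an edge $j\to i$ for $j\in\mathrm{pa}(i)$, and an edge $i\leftrightarrow j$ if $S_i\cap S_j\neq\varnothing$. It is *Markovian* if it has no bidirected edge. It is *faithful* if every conditional independence of $V$ is implied by the graph.

We observe $X=f(V)$, where $f:\mathbb R^n\to\mathcal X\subseteq\mathbb R^d$ is a diffeomorphism onto its image. A *perfect intervention* on node $i$ replaces its equation by fresh independent noise with density $\tilde p_i$. Each environment $e\in\{0,\dots,m\}$ arises from at most one such intervention, and everything else is shared.

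### 2.2 Learning Target

**Definition 2.2 (Solution).** A solution consists of a diffeomorphism $h:\mathcal X\to\mathbb R^n$, an SCM with continuous equations, and at most one perfect intervention per environment. In each environment, $Z=h(X)$ must have exactly the law of the correspondingly intervened SCM.

Write $\psi=f^{-1}\circ h^{-1}$, so that $V=\psi(Z)$. A solution *recovers the variables* if $\psi$ is a permutation composed with an element-wise map. This is weaker than the equivalence $\sim_{\mathrm{CRL}}$ of [1], so our negative results also apply to that notion.

### 2.3 Multi-Environment Data

Let $p^e$ be the density of $V$ in environment $e$. We refer to the following conditions from [1], with $C^1$ strengthened to $C^\infty$ in the first.

- **(A1)** All $p^e$, and all mechanisms of a Markovian ground truth, are smooth and positive. We always assume this.
- **(A2)** There is one observational environment and exactly one intervention per node.
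- **(A3)** Each intervention satisfies $\partial_{v_i}\big[\tilde p_i(v_i)/p_i(v_i\mid v_{\mathrm{pa}(i)})\big]\ne0$ everywhere.
- **(A3′)** The ratio of the two intervention densities in a pair has nowhere vanishing derivative.

We summarise the data by the posterior over environments,
$$w(x)=\frac{(p^0(x),\dots,p^m(x))}{\sum_e p^e(x)},\qquad x\in\mathbb R^n .$$
It lies in the hyperplane $H\subset\mathbb R^{m+1}$ of vectors with sum one, and interiors of subsets of $H$ are taken in $H$. Its mean under the average density $\bar p$ is $\mathbf c=(1,\dots,1)/(m+1)$.

Let $\mathrm{Lim}(w)$ be the set of limits of $w$ along sequences that leave every compact set, and put $K_\infty=\operatorname{conv}\mathrm{Lim}(w)$. We will use the tail condition

- **(T)** $\mathbf c\in\operatorname{int}K_\infty$.

It implies that the $p^e$ are linearly independent.

## 3 Non-Identifiability Theory

As a benchmark, we note that the first half of the proof of the paired theorem in [1] does not use Markovianity.

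**Proposition 3.1 (Pairs tolerate confounding).** *Suppose each node of a possibly confounded ground truth has a pair of interventions satisfying (A3′). Then every solution that assigns a common target to each pair recovers the variables.*

*Proof.* Under a perfect intervention on $V_i$, the conditional law of the other variables given $V_i$ does not depend on $\tilde p_i$. The density ratio of a pair is therefore a function $a(v_i)$ with $a'\neq0$. Likewise, it is a function $b(z_j)$ for some $j$. From $a(\psi_i(z))=b(z_j)$ we see that $\psi_i$ depends on $z_j$ only. Since $\psi$ is invertible, $i\mapsto j$ is a permutation. ∎

Our first result shows that this conclusion fails as soon as two consecutive nodes lack their second intervention.

**Theorem 3.2 (Local non-identifiability from one confounder).** *Consider any Markovian ground truth with an observational environment and finitely many interventions. Let $i$ immediately precede $j$ in some causal order. Suppose each of these two nodes is targeted exactly once, and that the intervention on $j$ changes the distribution. Then there are solutions $\psi_\varepsilon$, for $\varepsilon$ near $0$, such that:*

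1. *they have the true targets, respect this causal order, and have only one bidirected edge, $i\leftrightarrow j$;*
2. *$\psi_\varepsilon(z)$ is jointly smooth in $(\varepsilon,z)$, and $\psi_0$ is the identity;*
3. *for $\varepsilon\ne0$ they do not recover the variables.*

*If the ground truth is faithful to a complete graph, the solutions are faithful too.*

*Proof sketch (full proof in Appx. B).* We bend the level sets of $V_i$ so that the new variable still has the same law with and without the intervention on $j$. Conditional quantiles make both interventions perfect again. The conditional law of $Z_j$ then changes when $Z_i$ is intervened on, and a confounder accounts for this change.

These solutions keep the causal order. Our main result shows that the order is lost as well. For a DAG $G'$ on $[n-1]$, let $G'_+$ be obtained by adding a node $n$ and the edges $l\to n$ and $l\leftrightarrow n$ for all $l<n$.

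**Theorem 3.3 (Universal non-identifiability).** *Let $p^0,\dots,p^n$ satisfy (T). This holds for every Markovian ground truth satisfying (A2) and (A3). Choose*

- *any DAG $G'$ on $[n-1]$, and*
- *any bijection between the environments and the roles "observational", "intervention on $1$", …, "intervention on $n$".*

*Then there is a faithful solution with graph $G'_+$ and these roles. Its densities are smooth and positive, and it satisfies (A3) at the nodes $1,\dots,n-1$. For a Markovian ground truth as above, we can also ensure that no true variable is a function of $Z_{<n}$.*

*Proof sketch (full proof in Appx. D).* Thm. 3.4 below places a Markovian model with graph $G'$ on the first $n-1$ coordinates. It also makes $Z_n$ independent of them in the environment assigned to node $n$. The conditional laws of $Z_n$ in the other $n$ environments are all produced by one confounded equation.

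The main difficulty is to prescribe a marginal exactly, in all environments at once, with one diffeomorphism. Let $q^0,\dots,q^m$ be smooth positive densities on $\mathbb R^{n-1}$, with average $\bar q$ and posterior $\rho=(q^0,\dots,q^m)/\sum_eq^e$.

**Theorem 3.4 (Attainable marginals).** *Let $m\geq1$, let the $p^e$ be linearly independent, and consider the following conditions.*

- **(B1)** *There is a measurable $\kappa(z,x)$, continuous in $z$ and bounded between two positive constants, such that for all $x,z,e$,*
$$\int\kappa(z,x)\,\bar q(z)\,dz=1,\qquad q^e(z)=\bar q(z)\int\kappa(z,x)\,p^e(x)\,dx .$$
- **(B2)** $\mathrm{Lim}(\rho)\subset\operatorname{int}K_\infty$.

*(a) Under (B1) and (B2), there is a smooth diffeomorphism $\psi$ of $\mathbb R^n$ such that $Z=\psi^{-1}(V)$ has $Z_{<n}\sim q^e$ in every environment $e$. Moreover, $Z_n$ is standard normal and independent of $Z_{<n}$ in environment $m$, and no conditional independence involving $Z_n$ holds in environment $0$.*

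*(b) Under (B1) alone, the same holds with $\psi$ a diffeomorphism from $\mathbb R^n$ onto the complement of finitely many rays.*

*(c) Conversely, suppose a diffeomorphism of $\mathbb R^n$ yields the marginals $q^e$. Then one Markov kernel maps each $p^e$ to $q^e$, and $\mathrm{Lim}(\rho)\subset K_\infty$.*

Thus (B1) and (B2) are strict forms of two necessary conditions.

*Proof sketch (full proof in Appx. C).* We fix $\psi$ on an increasing sequence of convex bodies. Each step follows a randomised plan only approximately. Its error is charged to a reserve of mass near infinity, so the remaining task always has an exact randomised plan. In the limit no mass remains, and the marginals are exact.

**Corollary 3.5 (Underestimating $n$ by one).** *Let $p^0,\dots,p^m$ be linearly independent, with $m\ge1$. Choose any DAG $G'$ on $[n-1]$, and assign to each environment at most one target in $[n-1]$. Then there is $\psi$ as in Thm. 3.4(b) such that $Z_{<n}$ follows a faithful Markovian SCM with graph $G'$, perfectly intervened on the assigned targets. Condition (A3) holds, and so does (A3′) for any two interventions on the same node. Under (T), no rays need to be removed.*

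**On the Strength of the Spurious Effects.** The proofs use weak interventions on $Z_{<n}$, because these are available for all data. Well-separated environments allow strong ones. Suppose the environment can be guessed from one observation, with error probability below $1/(L+1)$ in each environment. Then (B1) holds for *every* family with $q^e/q^{e'}\le L$ for all $e,e'$ (Lemma D.1).

For example, let $V\sim\mathcal N(0,I)$, and let intervention $i$ shift the mean of $V_i$ by $\mu$. Each density dominates the others in some direction, so $K_\infty$ is the whole simplex. The error probability tends to zero as $\mu\to\infty$. Hence any smooth causal model on $n-1$ variables with bounded density ratios appears exactly in these data once $\mu$ is large, although the true graph has no edges.

## 4 Conclusions and Discussion

With one intervention per node, all information about the latent causal order comes from the assumption of no confounding. Paired interventions identify the variables without that assumption.

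**Number of Environments.** Consider designs that contain an observational environment and target every node. If the true graph has no directed path with two edges, then any two nodes are consecutive in some causal order. By Thm. 3.2, all nodes but one must then be targeted twice, whatever the mechanisms are. This requires $2n$ environments, the number used by the paired theorem.

**Number of Confounders.** Fitting all data that satisfy (T) requires $n-1$ bidirected edges. If no bidirected path joins $i$ and $j$, the c-component factorisation [19] shows that $p^ip^j/p^0$ is the density under the joint intervention, so it integrates to one. Now take unit-covariance Gaussians with means $0,\mu_1,\dots,\mu_n$, where the $\mu_i$ are linearly independent and no two are orthogonal. They satisfy (T), but the integral equals $\exp(\mu_i^\top\mu_j)\neq1$.

**Limitations.** The encoders in Thm. 3.3 may oscillate strongly, so quantitative regularity bounds could exclude them. Those in Thm. 3.2 converge to the truth with all derivatives on compact sets. We do not claim (A3) at the confounded child; the theorems of [1] state it for the ground truth only. We leave open the boundary cases between parts (a) and (c) of Thm. 3.4, and the extension of Thm. 3.2 to nodes that are never consecutive.

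# Appendices

## A Auxiliary Lemmata

We use five known facts.

- **(F1)** A smooth positive probability density on $\mathbb R^k$ is the image of Lebesgue measure on an open unit cube under a smooth diffeomorphism [20].
- **(F2)** If $u$ is an integrable vector-valued function on $E\subset\mathbb R^n$ and $\theta\in[0,1]$, some $E'\subset E$ has $\int_{E'}u=\theta\int_Eu$ (Lyapunov's theorem; see [13]).
- **(F3)** For any DAG, Lebesgue-almost every binary Bayesian network on it is faithful [21].
- **(F4)** An open star-shaped subset of $\mathbb R^n$ is smoothly diffeomorphic to $\mathbb R^n$.
- **(F5)** Conditional independence is preserved under $L^1$ limits of densities. Indeed, the marginals converge almost everywhere along a subsequence, so the identity $q_{ijS}\,q_S=q_{iS}\,q_{jS}$ passes to the limit.

**Lemma A.1 (One confounded equation realises many conditionals).** *Let $Z\in\mathbb R^k$ follow a Markovian SCM with smooth positive mechanisms. Write it as $Z_l:=F_l^{-1}(U_l\mid Z_{\mathrm{pa}(l)})$, with conditional distribution functions $F_l$ and $U_l$ uniform on $(0,1)$. Let $I\subset[k]$, and let $r^0(y\mid z)$ and $r^l(y\mid z)$, $l\in I$, be continuous positive conditional densities on $\mathbb R$.*

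*Then there is a continuous equation $Z_{k+1}:=f_{k+1}(Z,U_I,U_{k+1})$ with the following property. The conditional density of $Z_{k+1}$ given $Z$ is $r^l$ under a perfect intervention on $l\in I$. It is $r^0$ under no intervention, and under a perfect intervention on $l\in[k]\setminus I$.*

*Proof.* Put $R_l(z)=F_l(z_l\mid z_{\mathrm{pa}(l)})$ and $d=u_I-R_I(z)$. Define
$$\eta(z,y)=\tfrac12\min\Big\{1,\ \min_{l\in I}\frac{r^l}{r^0}\Big\},\qquad \chi(z,y,d)=\Big(1-\frac{\|d\|}{\eta}\Big)_+,\qquad a(z,d)=\int\chi\, r^0\,dy .$$
Then $a\le1$, with equality exactly when $d=0$.

Let $b_l(z,y)$ be the integral of $\chi$ over $u_l\in(0,1)$, with the other coordinates of $d$ set to zero. Since $b_l\le\eta$, the function
$$s_l=\frac{r^l-b_lr^0}{1-\int b_lr^0\,dy}$$
is a positive probability density in $y$. Set
$$r(y\mid z,u_I)=\chi\,r^0+(1-a)\sum_{l\in I}\frac{d_l^2}{\|d\|^2}\,s_l ,$$
where the second term is zero at $d=0$. This is a positive probability density in $y$. It is continuous, because $r^0(\cdot\mid z)$ is $L^1$-continuous in $z$ by Scheffé's lemma and $1-a$ vanishes at $d=0$. Let $f_{k+1}$ be its quantile function evaluated at a uniform $U_{k+1}$.

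If no node of $I$ is intervened on, then $U_I=R_I(Z)$, so $r=r^0$. If $l\in I$ is intervened on, then $d_{l'}=0$ for $l'\ne l$, while $U_l$ is uniform and independent of $Z$. Averaging over $U_l$ gives $b_lr^0+(1-\int b_lr^0dy)\,s_l=r^l$. ∎

A *rearrangement* of an open set is a smooth volume-preserving diffeomorphism that is the identity outside a compact subset of it. *Vertical* means parallel to the last coordinate axis.

**Lemma A.2 (Moving sets).** *Let $O\subset\mathbb R^n$ be bounded, open and connected. Let $C_1,\dots,C_r\subset O$ be disjoint and compact, and $A_1,\dots,A_r\subset O$ disjoint and open, with $|C_j|<|A_j|$. For every $\varepsilon>0$ there is a rearrangement $\varphi$ of $O$ such that every vertical line meets $\bigcup_j\{x\in C_j:\varphi(x)\notin A_j\}$ in length less than $\varepsilon$.*

*Proof.* Choose compact $A_j'\subset A_j$ with $|A_j'|>|C_j|$, and a connected compact subset of $O$ containing all $C_j$ and $A'_j$. Take a cubical grid, rotated so that no face contains the vertical direction. Consider the closed cubes that meet this compact set. They are connected through common faces.

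For a fine mesh, these cubes lie in $O$, none meets two of the $C_j$, and more of them lie in $A_j$ than meet $C_j$. So some permutation of the cubes sends those meeting $C_j$ into $A_j$, for all $j$.

Call the concentric copy of a cube, scaled by $\theta<1$, its *core*. For a fixed mesh, a vertical line crosses boundedly many grid hyperplanes within $O$, at fixed nonzero angles. For $\theta$ near $1$, its length in the cubes but outside their cores is therefore below $\varepsilon$. It remains to realise the permutation on the cores. Transpositions of adjacent cubes generate all permutations, so it suffices to swap two adjacent cores by a map supported in the union of their cubes.

Use grid-aligned coordinates centred on the common face, with the first axis normal to it. The union projects to a rectangle in the first two coordinates. Choose a norm $N$ on this plane, smooth away from $0$, whose closed unit ball lies inside the open rectangle and whose open unit ball contains the projected cores.

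The Hamiltonian flow of $N^2$ runs along the closed level curves of $N$, and it commutes with dilations and with $-\mathrm{id}$. At some time it therefore equals $-\mathrm{id}$. Multiply its vector field by a cutoff that depends only on $N$ and the remaining coordinates. Take the cutoff to be one on the cores and supported where $0<N<1$, inside the union. The field remains divergence-free, and its flow swaps the cores. ∎

## B Proof of Theorem 3.2

Let $u$ collect the variables preceding $i$, and write $a=v_i$ and $b=v_j$. Label the observational environment $0$, and the two relevant interventions $i$ and $j$. Given $u$, the densities of $(a,b)$ in environments $j$ and $0$ differ by
$$D(u,a,b)=p_i(a\mid u)\big[\tilde p_j(b)-p_j(b\mid u,a)\big],\qquad\text{with}\quad \int D\,db=0 .$$
By assumption, $D$ has constant nonzero sign on some open box $N\times J$, where $N$ lies in $(u,a)$-space. Choose nonzero nonnegative functions $\chi\in C_c^\infty(N)$ and $\beta_1,\beta_2\in C_c^\infty(J)$, the last two with disjoint supports.

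**Step 1: Bending the level sets.** Define
$$\Theta(u,\alpha,x_1,x_2)=\int_{\mathbb R}\int_\alpha^{\alpha+x_1\beta_1(b)+x_2\beta_2(b)}D(u,a,b)\,da\,db .$$
At $x_1=x_2=0$ we have $\Theta=0$, and $\partial_{x_2}\Theta=\int D\beta_2\,db\ne0$ on $N$. Near $\operatorname{supp}\chi$ and for small $x_1$, the implicit function theorem gives a smooth solution $x_2=\theta(u,\alpha,x_1)$ of $\Theta=0$, with $\theta(u,\alpha,0)=0$. Put
$$a_\varepsilon(u,\alpha,b)=\alpha+\varepsilon\chi(u,\alpha)\beta_1(b)+\theta\big(u,\alpha,\varepsilon\chi(u,\alpha)\big)\beta_2(b).$$
The perturbation has compact support, so for small $\varepsilon$ each map $\alpha\mapsto a_\varepsilon$ is an increasing diffeomorphism of $\mathbb R$. Let $A(u,a,b)$ be its inverse.

The event $\{A\le\alpha\}$ equals $\{a\le a_\varepsilon(u,\alpha,b)\}$. The integral of $D$ over it vanishes, since $\int D\,db=0$ and $\Theta=0$. Hence $A$ has the same law given $u$ in environments $0$ and $j$.

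**Step 2: Restoring perfect interventions.** Let $\tilde F_i,\tilde F_j$ be the distribution functions of $\tilde p_i,\tilde p_j$. Let $F^i_A(\cdot\mid u)$ be that of $A$ given $u$ in environment $i$, and $F^j_b(\cdot\mid u,A)$ that of $b$ given $(u,A)$ in environment $j$. Define
$$Z_i=\tilde F_i^{-1}\big(F^i_A(A\mid u)\big),\qquad Z_j=\tilde F_j^{-1}\big(F^j_b(b\mid u,A)\big),\qquad Z_l=V_l\quad(l\ne i,j).$$
The densities of $(A,b)$ given $u$ differ from those at $\varepsilon=0$ by compactly supported functions that are smooth in all arguments, including $\varepsilon$. These triangular formulas therefore define a smooth family of diffeomorphisms, equal to the identity at $\varepsilon=0$.

In environment $i$, the variable $Z_i$ has law $\tilde p_i$ and is independent of $u$. In all other environments it has one common law given $u$, by Step 1.

In environment $j$, the variable $Z_j$ has law $\tilde p_j$ and is independent of $(u,Z_i)$. Its conditional density given $(u,Z_i)$ is some $r^i$ in environment $i$, and one common $r^0$ in the remaining environments. Lemma A.1 with $I=\{i\}$ supplies its equation. Later nodes keep their mechanisms, with $V_i$ and $V_j$ expressed through $(u,Z_i,Z_j)$. This gives a solution with properties 1 and 2.

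**Step 3: Conclusion.** For $\varepsilon\neq0$, the variable $A$ depends on both $V_i$ and $V_j$, and hence so does $Z_i$. This proves property 3. As $\varepsilon\to0$, the density of $Z$ converges to that of $V$ pointwise, and so in $L^1$. If $V$ satisfies no conditional independence, then by (F5) neither does $Z$ for small $\varepsilon$. ∎

## C Proof of Theorem 3.4

### C.1 Reduction to a Cube

Assume (B1) and (B2). Let $Y=(0,1)^{n-1}$ and $\Omega=Y\times(-\frac12,\frac12)$. By (F1), we may identify $(\mathbb R^n,\bar p)$ with $\Omega$ and $(\mathbb R^{n-1},\bar q)$ with $Y$, both with Lebesgue measure. The densities become $(m+1)w^e$ and $(m+1)\rho^e$. The sets $\mathrm{Lim}(w)$ and $\mathrm{Lim}(\rho)$ do not change.

Let $\hat Y=Y\times\{+,-\}$, with Lebesgue measure on each copy. For $y=(z,\pm)$, put $\rho(y)=\rho(z)$ and define the half-fibre
$$F_y=\{(z,t):0<\pm t<\tfrac12\}.$$
We will construct a smooth volume-preserving diffeomorphism $g$ of $\Omega$ with
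$$\int_{F_y}w\circ g=\tfrac12\rho(y)\qquad\text{for all }y\in\hat Y.\tag{C.1}$$

Given (C.1), the first block of $(z,t)=g^{-1}(V)$ has density $(m+1)\rho^e$ in environment $e$, as required. Define
$$\zeta(z,t)=\frac1{\rho^m(z)}\int_0^tw^m(g(z,t'))\,dt' .$$
By (C.1), the map $(z,t)\mapsto(z,\zeta)$ is a smooth diffeomorphism of $\Omega$. In environment $m$, the pair $(z,\zeta)$ has density $(m+1)\rho^m(z)$, so $\zeta$ is uniform and independent of $z$.

Let $Z_{<n}$ be the point of $\mathbb R^{n-1}$ corresponding to $z$, and let $Z_n$ be the standard normal quantile of $\zeta+\frac12$. This yields part (a), except for the claim about conditional independences, which we prove in §C.5.

### C.2 Randomised Plans

A *task* $(A,\ell,\sigma)$ consists of a measurable set $A\subset\Omega$, a measurable $\ell:\hat Y\to[0,1]$, and a bounded continuous $\sigma:\hat Y\to H$. It asks us to distribute the mass of $A$ so that half-fibre $y$ receives length $\ell(y)$, with average posterior $\sigma(y)$.

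A *plan* for the task is a measurable $\kappa$ on $\hat Y\times\Omega$, continuous in $y$ and bounded between positive constants, such that
$$\int_A\kappa(y,x)w(x)\,dx=\sigma(y)\quad\text{for all }y,\qquad\int_{\hat Y}\kappa(y,x)\ell(y)\,dy=1\quad\text{for all }x.$$
For $x\notin A$ one may always take $\kappa=1/\int\ell$. The task is *balanced* if $\int_Aw=\int\ell\sigma$, which holds whenever it has a plan. The set $A$ is *spanning* if $\Gamma_A=\int_Aww^\top$ is invertible.

**Lemma C.1 (Stability).** *Suppose $(A,\ell,\sigma)$ has a plan and $A$ is spanning. Then there is $\eta>0$ such that every balanced task $(A',\ell',\sigma')$ has a plan, provided that $|A\triangle A'|$, $\|\ell-\ell'\|_1$ and $\|\sigma-\sigma'\|_\infty$ are below $\eta$.*

*Proof.* Given the plan $\kappa$, put
$$\kappa_1(y,x)=\frac{\kappa(y,x)}{\int\kappa(y',x)\ell'(y')\,dy'},\qquad E(y)=\sigma'(y)-\int_{A'}\kappa_1(y,x)w(x)\,dx .$$
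Then $E$ is continuous and uniformly $O(\eta)$, and balance gives $\int E\ell'=0$. So $\kappa'=\kappa_1+w(x)^\top\Gamma_{A'}^{-1}E(y)$ satisfies both plan identities. It is uniformly within $O(\eta)$ of $\kappa$, and hence bounded between positive constants for small $\eta$. ∎

A *body* is a compact strictly convex subset of $\Omega$ with nonempty interior. Every compact subset of $\Omega$ lies in the interior of a body, for instance a suitable $\ell^p$-ball. A line meets the boundary of a body $B$ in at most two points. By dominated convergence, the integral of a continuous function over $F_y\cap B$ is thus continuous in $y$.

A *shell* is a set $S=\operatorname{int}B'\setminus B$, where $B\subset\operatorname{int}B'$ are bodies. It is open and connected. Its fibre length $\ell_S(y)=|F_y\cap S|$ is continuous with compact support.

**Lemma C.2 (Following a plan).** *Let $S$ be a shell, and suppose $(S,\ell_S,\sigma)$ has a plan. For every $\eta>0$ there is a rearrangement $\varphi$ of $S$ with*
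$$\Big\|\int_{F_y\cap S}w\circ\varphi-\ell_S(y)\sigma(y)\Big\|<\eta\qquad\text{for all }y .$$

*Proof.* Fix $\varepsilon>0$. Cut the range of $w$ by finitely many hyperplanes whose preimages are null. Up to a null set, this partitions $S$ into nonempty open sets $A_1,\dots,A_r$, with $w$ within $\varepsilon$ of a constant $w_j$ on $A_j$. Put
$$\lambda_j(y)=\ell_S(y)\int_{A_j}\kappa(y,x)\,dx .$$
These functions are continuous with compact support, and
$$\sum_j\lambda_j=\ell_S,\qquad\int\lambda_j=|A_j|,\qquad\Big\|\sum_j\lambda_jw_j-\ell_S\sigma\Big\|\le\varepsilon .$$

For $x\in F_y\cap S$, let $s(x)$ be the length of the part of $F_y\cap S$ between the plane $t=0$ and $x$. This function is continuous. Let $O_j$ consist of the points with
$$\sum_{l<j}\lambda_l(y)<s(x)<\sum_{l\le j}\lambda_l(y).$$
The $O_j$ are open and disjoint, with $|F_y\cap O_j|=\lambda_j(y)$. In particular, $|O_j|=|A_j|$.

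Exhaust $O_j$ by open sets with compact closure in $O_j$. Their fibre lengths are lower semicontinuous and increase to $\lambda_j$, so they converge uniformly by Dini's theorem. Hence there are compact $C_j\subset O_j$ with $|F_y\cap(O_j\setminus C_j)|<\varepsilon/r$ for all $y$. Also $|C_j|<|A_j|$, because $O_j\setminus C_j$ is open and nonempty.

Apply Lemma A.2. On each $F_y\cap S$, outside a set of length at most $2\varepsilon$, points of $O_j$ are sent into $A_j$. The integral therefore equals $\sum_j\lambda_jw_j+O(\varepsilon)$, uniformly in $y$. ∎

### C.3 The Inductive Step

A *stage* $(g,B)$ consists of a smooth volume-preserving diffeomorphism $g$ of $\Omega$ and a body $B$. Its *remaining task* is $(g(\Omega\setminus B),\ell,\sigma)$, where
$$\ell(y)=|F_y\setminus B|,\qquad\ell(y)\sigma(y)=\tfrac12\rho(y)-\int_{F_y\cap B}w\circ g .\tag{C.2}$$
Here $\ell$ is continuous and bounded away from zero, and $\sigma=\rho$ outside a compact set. The task is balanced, since $\int_\Omega w=\mathbf c=\int_Y\rho$. We call the stage *good* if its remaining task has a plan.

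**Lemma C.3 (Extension).** *Let $(g,B)$ be good and let $K\subset\Omega$ be compact. There is a good stage $(g',B')$ with $g'=g$ on $B$, $\;B\cup K\subset\operatorname{int}B'$, and $g(K)\subset g'(B')$.*

*Proof.* Replacing $w$ by $w\circ g$ does not change $\mathrm{Lim}(w)$, so we may assume that $g$ is the identity. Enlarge $K$ to a body containing $B$. Let $(\Omega\setminus B,\ell,\sigma)$ be the remaining task.

**Step 1: A reserve outside $K$.** By (B2), some compact convex $C\subset\operatorname{int}K_\infty$ contains a neighbourhood of $\mathrm{Lim}(\rho)$. Then $\rho$ takes values in $C$ outside a compact set. Interpolating with a constant gives a continuous $\tau:\hat Y\to C$ that equals $\rho$ outside a compact set.

By compactness, $C$ lies in the interior of the convex hull of finitely many points of $\mathrm{Lim}(w)$. Hence there are disjoint small balls $E_1,\dots,E_N\subset\Omega\setminus K$, on which $w$ has means $\bar w_j$, with $C\subset\operatorname{int}\operatorname{conv}\{\bar w_j\}$.

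Each point of $C$ is a convex combination of the $\bar w_j$ with positive weights. The weights can be chosen affinely near each point and then patched by a partition of unity. Thus $\tau=\sum_j\lambda_j\bar w_j$, with continuous weights $\lambda_j(y)$ that sum to one and are bounded away from zero.

Choose a body $B'$ with $K\subset\operatorname{int}B'$ and $|\Omega\setminus B'|<\min_j|E_j|$. Step 3 specifies how large it must be. Put $\ell'(y)=|F_y\setminus B'|$. By (F2), there are sets $R_j\subset E_j$ of volume $\int\lambda_j\ell'$ on which $w$ has mean $\bar w_j$. Their union $R$ has volume $|\Omega\setminus B'|$.

The task $(R,\ell',\tau)$ has the plan $\kappa(y,x)=\lambda_j(y)/|R_j|$ for $x\in R_j$. The $\bar w_j$ span $\mathbb R^{m+1}$, so $R$ is spanning, and hence so is $\Omega\setminus B$.

**Step 2: Moving the reserve.** Let $\eta>0$. Apply Lemma A.2 in $\Omega\setminus K$ to a compact subset of $\Omega\setminus B'$ and an open superset of $R$, both of volume close to $|R|$. This gives a rearrangement $\varphi$ of $\Omega\setminus K$ such that $A'=\varphi(\Omega\setminus B')$ satisfies $|A'\triangle R|<\eta$.

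**Step 3: A plan for the shell.** Let $S=\operatorname{int}B'\setminus B$, so that $\ell_S=\ell-\ell'$. Define
$$\sigma_S=\sigma+\frac{\ell'(\sigma-\tau)}{\ell-\ell'}+\nu,\qquad\nu=\frac1{|S|}\Big(\int_Rw-\int_{A'}w\Big).$$
The difference $\sigma-\tau$ is supported in a compact set that does not depend on $B'$. Outside this set we read the middle term as zero. On it, $\ell'\to0$ uniformly as $B'$ exhausts $\Omega$. For large $B'$ the middle term is therefore continuous and uniformly small.

The task $(\varphi(S),\ell_S,\sigma_S)$ is balanced, because
$$\int\ell_S\sigma_S=\int\ell\sigma-\int\ell'\tau+\int_Rw-\int_{A'}w=\int_{\Omega\setminus B}w-\int_{A'}w=\int_{\varphi(S)}w .$$
Its set and its length function differ from $\Omega\setminus B$ and $\ell$ by $|\Omega\setminus B'|$, in volume and in $L^1$ respectively. By Lemma C.1, we can fix $B'$ so large that this task has a plan for all sufficiently small $\eta$.

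**Step 4: The new stage.** Apply Lemma C.2 to $w\circ\varphi$ on $S$, with accuracy $\eta$. Call the resulting rearrangement $\varphi'$, and put $g'=\varphi\circ\varphi'$. Then $g'$ is the identity on $B$, and $g'(B')=\varphi(B')\supset K$.

The remaining task of $(g',B')$ is $(A',\ell',\sigma')$, where
$$\ell'\sigma'=\ell\sigma-\ell_S\sigma_S+O(\eta)=\ell'\tau+O(\eta).$$
Since $B'$ is fixed, $\ell'$ is bounded away from zero. So $\sigma'\to\tau$ uniformly as $\eta\to0$. Lemma C.1, applied to $(R,\ell',\tau)$, shows that $(g',B')$ is good for small $\eta$. ∎

### C.4 Passing to the Limit

By (B1), the task $(\Omega,\frac12,\rho)$ has a plan. The set $\Omega$ is spanning because the $p^e$ are linearly independent. By Lemma C.1, *every* stage $(g_0,B_0)$ with $B_0$ in a sufficiently thin slab around the plane $t=0$ is good.

Start from such a stage, and let $K_0\subset K_1\subset\cdots$ be a compact exhaustion of $\Omega$. Obtain $(g_{l+1},B_{l+1})$ from $(g_l,B_l)$ by Lemma C.3 with $K=K_l\cup g_l^{-1}(K_l)$. Then both $B_{l+1}$ and $g_{l+1}(B_{l+1})$ contain $K_l$.

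Define $g=g_l$ on $B_l$. This map is bijective, and near each point it agrees with some $g_l$. It is therefore a smooth volume-preserving diffeomorphism of $\Omega$.

At a good stage, $\sigma(y)$ is an average of $w$, so it lies in the simplex. Also $|F_y\setminus B_l|\to0$ for each $y$. Letting $l\to\infty$ in (C.2) gives (C.1).

### C.5 Excluding Conditional Independences

We use the freedom in the initial stage. Since $p^0\ne p^m$, the function $w$ takes two values $a,b$ with $a^0/a^m\ne b^0/b^m$. Let $D\subset Y$ correspond to the positive orthant of $\mathbb R^{n-1}$, and put $M=3/\min(a^m,b^m)$. On $Y\times(0,M)$, define the pattern
$$\pi(z,T)=\begin{cases}b&\text{if }z\in D\text{ and }T>\rho^m(z)/a^m,\\ a&\text{otherwise.}\end{cases}$$
Let $\xi_*(z,T)=\rho^m(z)^{-1}\int_0^T\pi^m(z,T')\,dT'$. Then $\xi_*(z,M)\ge3$, and $\pi^0=\gamma(z,\xi_*)\,\pi^m$, where
$$\gamma(z,\xi)=\frac{a^0}{a^m}\big(1+c\,\mathbf 1\{z\in D,\ \xi>1\}\big)$$
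for a constant $c>-1$ with $c\neq0$.

For small $s$, choose a body $B_0\subset Y\times(-Ms,Ms)$ that nearly fills this slab. Scale the pattern by $t=sT$. By Lemma A.2, choose $g_0$ to send nearly all of its two regions into balls of volume $O(s)$ around points where $w=a$ and $w=b$. This stage is good, and the final $g$ equals $g_0$ on $B_0$. We can thus ensure that
$$w_s(z,T):=w(g(z,sT))$$
is uniformly within $o(1)$ of $\pi$ as $s\to0$, apart from a set of $(z,t)$ of volume at most $s^3$.

Put $\xi_s(z,T)=\zeta(z,sT)/s$. By (B1), $\rho^m$ is bounded away from zero, so $\xi_s\to\xi_*$ in measure on $Y\times(0,M)$. By Markov's inequality, $\xi_s(z,M)>2$ outside a set of $z$ of measure $O(s^2)$.

Consider the density of $(z,\zeta/s)$ in environment $0$, divided by $(m+1)s$. A change of variables shows that its $L^1$ distance from $\rho^m\gamma$ on $Y\times(0,2)$ equals
$$\iint\big|w_s^0-\gamma(z,\xi_s)\,w_s^m\big|\;\mathbf 1\{0<\xi_s<2\}\,dT\,dz .$$
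The exceptional $z$ contribute $O(s^2)\cdot O(1/s)$. For the other $z$, only $T<M$ contributes, and this part tends to zero by bounded convergence.

Suppose a conditional independence involving $Z_n$ held for arbitrarily small $s$. By decomposition, we may take it to be between two single variables, with $Z_n$ one of them or in the conditioning set. Along a subsequence it is the same statement. It survives restricting and reparametrising $Z_n$. By (F5), it then holds for the density proportional to
$$q^m(z)\big(1+c\,\mathbf 1\{z>0,\ \xi>1\}\big)\qquad\text{on }\mathbb R^{n-1}\times(0,2).$$
For $I\subset[n-1]$, the marginal of this density on $(z_I,\xi)$ is $q^m_I(z_I)\big(1+c\,\beta_I(z_I)\mathbf 1\{\xi>1\}\big)$, where $\beta_I$ is positive on the positive orthant and zero elsewhere. There are two cases.

*Case 1: $Z_i\perp Z_n\mid Z_S$.* Then $\beta_{S\cup\{i\}}$ would not depend on $z_i$, which is false.

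*Case 2: $Z_i\perp Z_j\mid Z_S,Z_n$.* Comparing $\xi>1$ with $\xi<1$ shows that, for almost every $z_S$, the function $1+c\,\beta_{S\cup\{i,j\}}$ is a product of a function of $z_i$ and a function of $z_j$. For $z_S>0$, it equals one on three quadrants and differs from one on the fourth. No product has this form.

Hence any sufficiently small $s$ completes the proof of part (a).

### C.6 Parts (b) and (c)

We return to $\mathbb R^n$. By linear independence, the range of $w$ lies in no proper affine subspace of $H$. Its mean $\mathbf c$ under the positive density $\bar p$ is therefore interior to $\operatorname{conv}w(\mathbb R^n)$.

Let $\kappa\ge\delta$ with $\delta\in(0,1)$. Then
$$\rho(z)=\int\kappa(z,x)w(x)\bar p(x)\,dx\ \in\ \delta\mathbf c+(1-\delta)\,\overline{\operatorname{conv}}\,w(\mathbb R^n).$$
The right side is a compact subset of that interior. So it lies in $\operatorname{int}\operatorname{conv}\{w(x_1),\dots,w(x_N)\}$ for some nonzero points $x_j$.

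Remove the rays $\{tx_j:t\ge1\}$. The remainder has full measure and is open and star-shaped, so by (F4) it is diffeomorphic to $\mathbb R^n$. In these new coordinates every $w(x_j)$ belongs to $\mathrm{Lim}(w)$. Thus (B2) holds, and part (a) gives part (b).

For part (c), the map $V\mapsto Z_{<n}$ is the required kernel. Given a compact $K$, the fibre $\psi(\{z\}\times\mathbb R)$ misses $K$ for all large $\|z\|$. For almost every $z$, the value $\rho(z)$ is an average of $w$ over this fibre. By continuity, $\mathrm{Lim}(\rho)\subset\overline{\operatorname{conv}}\,w(\mathbb R^n\setminus K)$. These sets decrease to $K_\infty$ as $K$ exhausts $\mathbb R^n$. ∎

## D Proofs of Theorem 3.3 and Corollary 3.5

**Lemma D.1 (Sufficient conditions for (B1)).** *Let the $p^e$ be linearly independent.*

*(i) If all ratios $q^e/q^{e'}$ are uniformly close enough to one, then (B1) holds. Under (T), so does (B2).*

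*(ii) Suppose a partition $A_0,\dots,A_m$ of $\mathbb R^n$ has $\int_{A_e}p^e\ge1-\varepsilon$ for all $e$. If all ratios $q^e/q^{e'}$ are at most $L$, and $\varepsilon(L+1)<1$, then (B1) holds.*

*Proof.* (i) Here $\rho$ is uniformly close to $\mathbf c$, which gives (B2) under (T). For (B1), take
$$\kappa(z,x)=1+w(x)^\top\Gamma^{-1}(\rho(z)-\mathbf c),\qquad\Gamma=\int ww^\top\bar p .$$

(ii) The stochastic matrix $M_{ej}=\int_{A_j}p^e$ satisfies $\|M^{-1}-I\|_\infty\le2\varepsilon/(1-2\varepsilon)$. Write $q=(q^0,\dots,q^m)$, and put $\kappa(z,x)=(M^{-1}q(z))_j/\bar q(z)$ for $x\in A_j$. Both identities in (B1) hold, and $\kappa$ is bounded above. The matrix $M^{-1}-I$ annihilates constant vectors. Subtracting the midrange of $q(z)$ therefore gives
$$(M^{-1}q)_j\ \ge\ \Big(1-\frac{\varepsilon(L-1)}{1-2\varepsilon}\Big)\min_eq^e .$$
The factor in brackets is positive and $\min_eq^e\ge\bar q/L$, so $\kappa$ is bounded away from zero. ∎

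**Proof of Corollary 3.5.** Let $\lambda>0$ be small. By (F3), there is a faithful Bayesian network on $\{\pm1\}^{n-1}$ with graph $G'$ and conditional probabilities $\frac12\big(1+b_l\,\mu_l(b_{\mathrm{pa}(l)})\big)$, where $|\mu_l|\le\lambda$. Extend each $\mu_l$ multilinearly to the cube $[-1,1]^{\mathrm{pa}(l)}$.

Let $\phi$ be the standard normal density, put $s_l=\tanh(Nz_l)$, and choose distinct $\theta_e\in(\lambda,2\lambda)$. Define the base mechanisms, and the intervention in an environment $e$ with target $l$, by
$$q_l(z_l\mid z_{\mathrm{pa}(l)})=\phi(z_l)\big(1+s_l\,\mu_l(s_{\mathrm{pa}(l)})\big),\qquad\tilde q^{\,e}_l(z_l)=\phi(z_l)(1+\theta_es_l).$$
The function $s\mapsto(1+\theta s)/(1+\theta's)$ has nonzero derivative when $\theta\ne\theta'$. So (A3) and (A3′) hold.

As $N\to\infty$, the observational density converges in $L^1$. In the limit, the signs follow the binary network, and the magnitudes are independent of each other and of the signs. This limit has the same conditional independences as the network. By (F5), the model is faithful for large $N$.

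All ratios $q^e/q^{e'}$ are $1+O(\lambda)$, uniformly in $N$. Lemma D.1(i) and Thm. 3.4 now give the claim. ∎

**Proof of Theorem 3.3.**

*Existence.* Number the environments $0,\dots,n$ by their assigned roles. Use the model just constructed, with target $l$ in environment $l\in[n-1]$ and no target in environments $0$ and $n$. Apply Thm. 3.4(a) with $m=n$. The joint densities of $Z$ and the marginals $q^e$ are smooth and positive. Hence so are the conditional densities $r^e(z_n\mid z_{<n})$.

Lemma A.1 with $I=[n-1]$ gives one equation for $Z_n$ that reproduces environments $0,\dots,n-1$. In environment $n$, the block $Z_{<n}$ has its observational law and $Z_n$ is independent of it. This is exactly a perfect intervention on $Z_n$.

*Faithfulness.* The graph of this SCM is $G'_+$. No conditional independence involves $Z_n$. Those among $Z_{<n}$ are separations in $G'$. They remain separations in $G'_+$, because every path through $n$ has a collider there.

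*Condition (T).* Consider a Markovian ground truth with (A2) and (A3), and now number the environments by their true targets. The map
$$v\mapsto\Big(\frac{p^i(v)}{p^0(v)}\Big)_{i\in[n]}=\Big(\frac{\tilde p_i(v_i)}{p_i(v_i\mid v_{\mathrm{pa}(i)})}\Big)_{i\in[n]}$$
has a triangular Jacobian in a causal order, with nonzero diagonal. So $w(\mathbb R^n)$ is open in $H$.

The extreme points of its closed convex hull lie in its closure. By openness they do not lie in $w(\mathbb R^n)$ itself, so they belong to $\mathrm{Lim}(w)$. Thus $K_\infty$ is this whole convex hull. By §C.6, it contains $\mathbf c$ in its interior.

*The variables.* By (A3), the ratio $\tilde p_i/p_i(\cdot\mid v_{\mathrm{pa}(i)})$ is strictly monotone, in the same direction for all parent values. So $\tilde p_i$ is strictly stochastically larger than all these conditionals, or strictly smaller than all of them. In either case, the intervention changes the marginal law of $V_i$ by a fixed positive amount in total variation.

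The laws of $Z_{<n}$ differ across environments by only $O(\lambda)$ in total variation, and applying a function cannot increase this distance. For small $\lambda$, no $V_i$ is therefore a function of $Z_{<n}$. ∎
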